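\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\DR}{\widehat{\mathbb R}}
\newcommand{\DQ}{\widehat{\mathbb Q}}
\newcommand{\ii}{\mathbf i}
\newcommand{\jj}{\mathbf j}
\newcommand{\kk}{\mathbf k}
\newcommand{\st}{{\sf st}}
\newcommand{\inn}{{\sf in}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{ReK}[Thm]{Remark}

\begin{document}

\title{The range of the trace of a product of\\ two dual quaternion Hermitian matrices}
\author{Claude}
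\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual quaternion Hermitian matrices arise in formation control, and the trace of a product of two of them need not be a dual number. The von Neumann inequality bounds only its real part. In this paper, we determine all values of $\tr(AB)$ when $A$ and $B$ are Hermitian of order $m\ge2$ with prescribed eigenvalues. For quaternion matrices, these values fill the ball whose diameter is the classical von Neumann interval. For dual quaternion matrices, they form the intersection of two dual balls, one for each sign of the infinitesimal unit. The bound comes from a sharp commutator remainder in the von Neumann inequality. For real, complex or quaternion Hermitian matrices with prescribed eigenvalues and prescribed $\re\tr(AB)$, we show that every unitarily invariant norm of $AB-BA$ is maximized within one explicit family of block diagonal pairs. We also obtain a Hoffman-Wielandt type inequality with a commutator remainder. Finally, we find the range of the trace of a product of $k\ge2$ positive semidefinite quaternion matrices with prescribed eigenvalues, provided that their smallest and largest ranks add up to at most $m$.
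\end{abstract}

\section{Introduction}\label{Introd}
Dual quaternions go back to Clifford \cite{Cl73}. A unit dual quaternion describes a rigid motion of space, which explains their use in hand-eye calibration \cite{Da99} and in multi-agent formation control, where the relative positions of the agents are collected in a dual quaternion Hermitian matrix \cite{QWL23}. The theory of such matrices is recent. Qi, Ling and Yan \cite{QLY22} introduced a total order and dual-valued norms, and Qi and Luo \cite{QL23} established the unitary diagonalization of Hermitian matrices and the singular value decomposition. Later work treats the minimax principle \cite{LQY22}, determinantal inequalities \cite{LQ24}, the computation of eigenvalues \cite{CQ24} and unitary similarity \cite{YHF26}.

Let $A$ and $B$ be complex Hermitian matrices with eigenvalues $\alpha_1\ge\ldots\ge\alpha_m$ and $\beta_1\ge\ldots\ge\beta_m$. The Hermitian form \cite{Mir59,Ri58} of the von Neumann trace inequality \cite{VN37} places $\tr(AB)$ in the interval $[L,M]$, where
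\begin{equation}\label{LM}
L=\sum_{i=1}^m\alpha_i\beta_{m+1-i},\qquad M=\sum_{i=1}^m\alpha_i\beta_i .
\end{equation}
Chan and Yang \cite{CY16} extended the von Neumann inequality to quaternion matrices. Ling, He, Qi and Feng \cite{LHQF22} extended it to dual quaternion matrices, and derived inequalities of Hoffman-Wielandt type \cite{HW53}. Their Hermitian inequality reads $\tr(AB+BA)\le2M$. The symmetrization cannot be dropped, because the quaternion trace is not cyclic. For example,
\[
A=\begin{bmatrix}0&\ii\\-\ii&0\end{bmatrix},\qquad B=\begin{bmatrix}0&\jj\\-\jj&0\end{bmatrix}
\]
are Hermitian with eigenvalues $\pm1$, and $\tr(AB)=-2\kk$. This raises a question which, to our knowledge, has not been studied even for quaternion matrices: \emph{which values can $\tr(AB)$ itself take when the eigenvalues of $A$ and $B$ are given?}

We answer it for every $m\ge2$ and all eigenvalues. Over the quaternions, the values fill the ball with diameter $[L,M]$ (Theorem \ref{Ball}). Over the dual quaternions, the corresponding inequality is necessary but in general not sufficient. It becomes sufficient when it is imposed for both signs of the infinitesimal unit (Theorem \ref{DualRange}).

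The imaginary part of $\tr(AB)$ is half the trace of the commutator $[A,B]=AB-BA$. We therefore study how large $[A,B]$ can be when $\tau=\re\tr(AB)$ is prescribed as well. For the nuclear norm, the sharp bound is
\begin{equation}\label{Intro-nuc}
\|[A,B]\|_*^2\le4(M-\tau)(\tau-L),
\end{equation}
and Corollary \ref{Norms} gives the sharp bound in every unitarily invariant norm. These bounds appear to be new for real and complex matrices too. The closest earlier result is the commutator inequality of Massey, Stojanoff and Zarate \cite{MSZ20}, \cite[Theorem 4.4]{MSZ21}, which uses the eigenvalues alone. Habib Zadeh and Sra \cite{HS21} exhibited maximally noncommuting pairs for that problem. The bounds in those papers correspond to the midpoint $\tau=(L+M)/2$. At the endpoints our bounds give $[A,B]=O$, in agreement with Theobald \cite{Th75}. When $B$ is a projection of rank one, \eqref{Intro-nuc} is the variance inequality of Bhatia and Davis \cite{BD00}.

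The paper is organized as follows. Section \ref{Prelim} collects preliminaries. In Section \ref{Comm}, we prove the commutator bounds. In Section \ref{VN}, we derive a von Neumann type inequality for dual quaternion matrices and determine the range of $\tr(AB)$. Section \ref{HW} contains the Hoffman-Wielandt type inequality, and Section \ref{Several} treats several positive semidefinite factors. We conclude in Section \ref{Conclusion}.

\section{Preliminaries}\label{Prelim}

\subsection{Dual numbers}
We follow the notation of \cite{LHQF22}. The ring $\DR$ of dual numbers consists of the expressions $p=p_\st+p_\inn\epsilon$ with $p_\st,p_\inn\in\R$ and $\epsilon^2=0$. We write $p\le q$ if $p_\st<q_\st$, or if $p_\st=q_\st$ and $p_\inn\le q_\inn$. For a dual angle $\varphi$, put
\[
\cos\varphi=\cos\varphi_\st-\varphi_\inn\sin\varphi_\st\,\epsilon,\qquad
\sin\varphi=\sin\varphi_\st+\varphi_\inn\cos\varphi_\st\,\epsilon .
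\]
The usual trigonometric identities remain valid. Every $x\in\DR$ with $|x_\st|<1$ equals $\cos\varphi$ for a dual angle with $0<\varphi_\st<\pi$.

\subsection{Quaternions}
Let $\Q$ be the quaternions, with imaginary units $\ii,\jj,\kk$, and let $\F$ be one of $\R$, $\mathbb C=\R+\R\ii$ and $\Q$. The trace of a square matrix is the sum of its diagonal entries. Over $\Q$ it is not invariant under unitary similarity, but its real part is, since $\re\tr(XY)=\re\tr(YX)$.

The eigenvalues $\lambda(X)$ of a Hermitian matrix and the singular values $\sigma(X)$ of any matrix are listed in nonincreasing order. The nuclear norm is $\|X\|_*=\sum_i\sigma_i(X)$, and the spectral norm is $\|X\|_2=\sigma_1(X)$. By a unitarily invariant norm we mean a symmetric gauge function of $\sigma(X)$. We write $x\prec_wy$ if, for every $j$, the sum of the $j$ largest entries of $x$ is at most the corresponding sum for $y$.

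We use Weyl's perturbation bounds and the subadditivity of the Ky Fan norms $\sigma_1+\ldots+\sigma_j$ \cite{Bh97}. They pass to $\Q$ through the complex adjoint matrix \cite{Zh97}. So does the von Neumann inequality $\re\tr(XY)\le\sum_i\sigma_i(X)\sigma_i(Y)$; see also \cite{CY16}. Taking $Y=qI$ for a suitable unit quaternion $q$ gives
\begin{equation}\label{trnuc}
|\tr(X)|\le\|X\|_* .
\end{equation}

\subsection{Dual quaternions and dual quaternion matrices}
Let $\DQ=\Q+\Q\epsilon$, where $\epsilon$ is central and is fixed by conjugation. A scalar, vector or matrix $X=X_\st+X_\inn\epsilon$ is \emph{appreciable} if $X_\st\ne O$, and \emph{infinitesimal} otherwise. Its Frobenius norm is the dual number
\begin{equation}\label{Fnorm}
\|X\|_F=\begin{cases}\|X_\st\|_F+\dfrac{\re\tr(X_\st^*X_\inn)}{\|X_\st\|_F}\,\epsilon,&X_\st\ne O,\\[2mm]
\|X_\inn\|_F\,\epsilon,&X_\st=O.\end{cases}
\end{equation}
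We write it as $\|\cdot\|_2$ for vectors and as $|\cdot|$ for scalars. It satisfies $|pq|=|p||q|$ \cite{QLY22}, and $p$ is a \emph{unit} dual quaternion if $|p|=1$. We abbreviate $\cos\varphi+\ii\sin\varphi$ to $e^{\ii\varphi}$.

\begin{Thm}[\cite{QL23}]\label{Spectral}
Every Hermitian $A\in\DQ^{m\times m}$ equals $U\diag(\lambda(A))U^*$ for a unitary $U$ and a unique nonincreasing list $\lambda(A)\in\DR^m$. Every $X\in\DQ^{m\times n}$ equals $U\Sigma V^*$, where $U,V$ are unitary and $\Sigma$ is rectangular diagonal with a unique nonincreasing list $\sigma(X)$ of nonnegative dual numbers on its diagonal.
\end{Thm}

We again put $\|X\|_*=\sum_i\sigma_i(X)$. A Hermitian matrix is positive semidefinite if its eigenvalues are nonnegative. The next two lemmas are standard in substance, and we include their short proofs.

\begin{Lem}\label{Normal}
Every $z\in\DQ$ equals $p(x+y\ii)\bar p$ for a unit $p\in\DQ$ and $x,y\in\DR$ with $y\ge0$. If $z\in\Q$, one may take $p\in\Q$ and $x,y\in\R$.
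\end{Lem}
\begin{proof}
Conjugations by unit quaternions realize all rotations of the imaginary quaternions. If $\im z_\st=0$, rotate $\im z_\inn$ to the nonnegative $\ii$-axis. Otherwise rotate $\im z_\st$ to $y_\st\ii$ with $y_\st>0$. Conjugation by the unit $1+v\epsilon$, with $v$ imaginary, then adds $y_\st(v\ii-\ii v)\epsilon$. This can be any element of $(\R\jj+\R\kk)\epsilon$.
\end{proof}

Say that a family $X_t$ of quaternion scalars, vectors or matrices \emph{represents} $X$ if $X_t=X_\st+tX_\inn+o(t)$ as $t\downarrow0$.

\begin{Lem}\label{Transfer}
\begin{itemize}
\item[{\rm(a)}] Representation is preserved by sums, products, conjugate transposes, traces, real parts, the norm \eqref{Fnorm}, singular values, and eigenvalues of Hermitian matrices.
\item[{\rm(b)}] A Hermitian, skew-Hermitian or positive semidefinite dual quaternion matrix is represented by a family of the same type.
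\item[{\rm(c)}] If real families $p_t\le q_t$ represent $p,q\in\DR$, then $p\le q$.
\end{itemize}
\end{Lem}
\begin{proof}
Part (c) follows from the definition of the order. In (a), the algebraic operations are clear, and \eqref{Fnorm} is the one-sided first order expansion of the ordinary norm. A unitary dual matrix has the form $U=U_\st(I+K\epsilon)$ with $K^*=-K$, so it is represented by the unitary family $U_t=U_\st e^{tK}$. Hence $A=U\Sigma U^*$, with $\Sigma=\diag(\lambda(A))$, is represented by $U_t(\Sigma_\st+t\Sigma_\inn)U_t^*$. For small $t>0$, the diagonal of $\Sigma_\st+t\Sigma_\inn$ is nonincreasing, and it is nonnegative if $A$ is positive semidefinite. By Weyl's bound, every Hermitian family representing $A$ has the same eigenvalues up to $o(t)$. Singular values are treated in the same way. Finally, a skew-Hermitian $Z$ is represented by $Z_\st+tZ_\inn$.
\end{proof}

\section{Commutators of quaternion Hermitian matrices}\label{Comm}
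Let $m\ge2$, $h=\lfloor m/2\rfloor$ and $l'=m+1-l$. For two lists $\alpha,\beta\in\DR^m$, define $L$ and $M$ by \eqref{LM}, and put
\begin{equation}\label{crrho}
c=\frac{M+L}2,\qquad r=\frac{M-L}2=\sum_{l=1}^h\rho_l,\qquad\rho_l=\frac12(\alpha_l-\alpha_{l'})(\beta_l-\beta_{l'}).
\end{equation}
If both lists are nonincreasing, then $\rho_1\ge\ldots\ge\rho_h\ge0$. For a Hermitian pair $A,B$, these symbols refer to $\alpha=\lambda(A)$ and $\beta=\lambda(B)$.

\begin{Def}\label{Model}
Let $D_\alpha$ be the diagonal matrix with entries $\alpha_1,\alpha_{1'},\ldots,\alpha_h,\alpha_{h'}$, followed by $\alpha_{h+1}$ if $m$ is odd. Given angles $\varphi_1,\ldots,\varphi_h$, let $R$ be the direct sum of the matrices
\[
\begin{bmatrix}\cos(\varphi_l/2)&-\sin(\varphi_l/2)\\ \sin(\varphi_l/2)&\cos(\varphi_l/2)\end{bmatrix},\qquad l=1,\ldots,h,
\]
followed by $1$ if $m$ is odd. We call $(D_\alpha,RD_\beta R^\top)$ the \emph{model pair} with these angles. If all angles equal $\varphi$, we write $R=R_\varphi$.
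\end{Def}

The same pairing of the $l$th largest with the $l$th smallest eigenvalue occurs in the extremal problems of \cite{BW75,FFB19,HS21}. Multiplying the $2\times2$ blocks shows that a model pair $(A,B)$ satisfies
\begin{equation}\label{ModelEq}
\tr(AB)=c+\sum_{l=1}^h\rho_l\cos\varphi_l,\qquad
[A,B]=\bigoplus_{l=1}^h\rho_l\sin\varphi_l\,J,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\end{equation}
with an additional zero block if $m$ is odd. These formulas hold for dual angles and for dual lists in any order. In the rest of this section, all matrices have entries in $\F$.

We need the classical decomposition of two projections (see \cite{Ha69}), with an exact count of the blocks. Write $x_+=\max\{x,0\}$.

\begin{Lem}\label{TwoProj}
Let $P,Q\in\F^{m\times m}$ be orthogonal projections of ranks $p,q$, and put
\[
n_{pq}=\min\{p,q,m-p,m-q\},\qquad c_{pq}=\tfrac12\bigl(\min\{p,q\}+(p+q-m)_+\bigr).
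\]
Then $(P,Q)$ is unitarily similar to the direct sum of a diagonal pair and $n_{pq}$ pairs
\begin{equation}\label{Plane}
\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\frac12\begin{bmatrix}1+\cos\varphi_l&\sin\varphi_l\\ \sin\varphi_l&1-\cos\varphi_l\end{bmatrix},\qquad0\le\varphi_l\le\pi .
\end{equation}
Moreover, $\re\tr(PQ)=c_{pq}+\frac12\sum_l\cos\varphi_l$. The singular values of $[P,Q]$ are the numbers $\frac12\sin\varphi_l$, each taken twice, and zeros.
\end{Lem}
\begin{proof}
Suppose that $PQP$ has an eigenvalue $\mu\in(0,1)$, with unit eigenvector ${\bf x}$. Then ${\bf y}=(Q{\bf x}-{\bf x}\mu)/\sqrt{\mu(1-\mu)}$ is a unit vector in the kernel of $P$. The span of ${\bf x},{\bf y}$ is invariant under $P$ and $Q$, which act on it by \eqref{Plane} with $\mu=\cos^2(\varphi_l/2)$. Split off such planes as long as possible, say $g$ times. On the remaining space, the range of $P$ has a basis of vectors with $Q{\bf x}={\bf x}$ or $Q{\bf x}={\bf0}$, so $P$ and $Q$ commute there.

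Let $g_{ab}$ be the dimension of the joint eigenspace on which $P=a$ and $Q=b$. A line of type $11$ and a line of type $00$ form a pair \eqref{Plane} with angle $0$. Lines of types $10$ and $01$ form one with angle $\pi$. Pairing as many lines as possible, we obtain in total
\[
g+\min\{g_{11},g_{00}\}+\min\{g_{10},g_{01}\}=n_{pq}
\]
planes. The number of unpaired lines of type $11$ is $(g_{11}-g_{00})_+=(p+q-m)_+$. Since $c_{pq}=(p+q-m)_++n_{pq}/2$, the last two assertions follow by computing in each block.
\end{proof}

We now pass from projections to Hermitian matrices by Abel summation, a device familiar from proofs of the von Neumann inequality. The point is that the $l$th angles of all pairs of spectral projections together carry exactly the weight $\rho_l$.

\begin{Thm}\label{Major}
Let $A,B\in\F^{m\times m}$ be Hermitian. There are real numbers $x_1,\ldots,x_h$ and $y_1\ge\ldots\ge y_h\ge0$ with $x_l^2+y_l^2\le\rho_l^2$ such that
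\[
\re\tr(AB)=c+\sum_{l=1}^hx_l,\qquad\sigma([A,B])\prec_w(y_1,y_1,\ldots,y_h,y_h),
\]
where a zero is appended to the last list if $m$ is odd.
\end{Thm}
\begin{proof}
Choose orthonormal eigenbases ${\bf u}_i$ of $A$ and ${\bf v}_j$ of $B$, ordered like $\alpha$ and $\beta$. Let $P_p=\sum_{i\le p}{\bf u}_i{\bf u}_i^*$ and $Q_q=\sum_{j\le q}{\bf v}_j{\bf v}_j^*$. With $\alpha_{m+1}=\beta_{m+1}=0$, put $a_p=\alpha_p-\alpha_{p+1}$ and $b_q=\beta_q-\beta_{q+1}$. Then
\[
A=\sum_{p=1}^ma_pP_p,\qquad B=\sum_{q=1}^mb_qQ_q,
\]
where $a_p,b_q\ge0$ for $p,q<m$, and $P_m=Q_m=I$.

Apply Lemma \ref{TwoProj} to $(P_p,Q_q)$, and number its angles $\varphi_{pql}$, $1\le l\le n_{pq}$, so that their sines are nonincreasing in $l$. The condition $l\le n_{pq}$ is equivalent to $l\le p,q\le m-l$. Hence we may define
\begin{equation}\label{xy}
x_l+y_l\ii=\frac12\sum_{p=l}^{m-l}\sum_{q=l}^{m-l}a_pb_q\,e^{\ii\varphi_{pql}},\qquad l=1,\ldots,h.
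\end{equation}
The coefficients in \eqref{xy} are nonnegative and add up to $\frac12(\alpha_l-\alpha_{l'})(\beta_l-\beta_{l'})=\rho_l$. Thus $x_l^2+y_l^2\le\rho_l^2$. The numbering of the angles gives $y_1\ge\ldots\ge y_h\ge0$.

The number $c$ is bilinear in $(\alpha,\beta)$, and its value on the spectra of $P_p,Q_q$ is $c_{pq}$. Therefore
\[
\re\tr(AB)=\sum_{p,q=1}^ma_pb_q\Bigl(c_{pq}+\frac12\sum_{l\le n_{pq}}\cos\varphi_{pql}\Bigr)=c+\sum_{l=1}^hx_l .
\]
Finally, $[A,B]=\sum_{p,q<m}a_pb_q[P_p,Q_q]$. By subadditivity of the Ky Fan norms,
\[
\sigma([A,B])\prec_w\sum_{p,q<m}a_pb_q\,\sigma([P_p,Q_q])=(y_1,y_1,\ldots,y_h,y_h).\qedhere
\]
\end{proof}

\begin{ReK}
For $\F=\mathbb C$, the last step also applies to partial sums of eigenvalues of $\ii[A,B]$. It gives $\sum_{l\le j}\lambda_l(\ii[A,B])\le\sum_{l\le j}y_l$ for $j\le h$. Replacing $y_l$ by $\rho_l$ recovers the matrix form of \cite[Theorem 4.4]{MSZ21}. Using only $|x_l|\le\rho_l$ recovers $L\le\re\tr(AB)\le M$.
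\end{ReK}

\begin{Cor}\label{Norms}
Fix nonincreasing $\alpha,\beta\in\R^m$ and $\tau\in[L,M]$. Among Hermitian $A,B\in\F^{m\times m}$ with these eigenvalues and with $\re\tr(AB)=\tau$, every unitarily invariant norm of $[A,B]$ attains its maximum at a model pair. In particular,
\begin{align}
\max\|[A,B]\|_*^2&=4(M-\tau)(\tau-L),\label{nuc}\\
\max\|[A,B]\|_F^2&=2\sum_{l=1}^h(\rho_l^2-w^2)_+,\label{fro}\\
\max\|[A,B]\|_2^2&=\rho_1^2-(\rho_1-\delta)_+^2,\label{spec}
\end{align}
where $\delta=\min\{M-\tau,\tau-L\}$, and $w\ge0$ solves $\sum_l\min\{\rho_l,w\}=|\tau-c|$.
\end{Cor}
\begin{proof}
Given $A,B$, take $x_l,y_l$ from Theorem \ref{Major}, and choose $\varphi_l\in[0,\pi]$ with $x_l=\rho_l\cos\varphi_l$. Then $y_l\le\rho_l\sin\varphi_l$. By \eqref{ModelEq}, the model pair with these angles has the same $\tau$, and the singular values of its commutator weakly majorize $\sigma([A,B])$. Symmetric gauge functions respect weak majorization, so the first assertion follows by compactness.

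It remains to optimize over the numbers $x_l\in[-\rho_l,\rho_l]$ with $\sum_lx_l=\tau-c$. Put $s_l=\sqrt{\rho_l^2-x_l^2}$. The triangle inequality gives $|\tau-c+\ii\sum_ls_l|\le r$, with equality when all angles coincide. Since $r^2-(\tau-c)^2=(M-\tau)(\tau-L)$, this proves \eqref{nuc}. The convex function $\sum_lx_l^2$ is minimized at $x_l=\operatorname{sgn}(\tau-c)\min\{\rho_l,w\}$, which proves \eqref{fro}. The smallest feasible value of $|x_l|$ is $(\rho_l-\delta)_+$, and $\rho^2-(\rho-\delta)_+^2$ is nondecreasing in $\rho\ge0$. This proves \eqref{spec}.
\end{proof}

\begin{Prop}\label{Equality}
Suppose that each of the Hermitian matrices $A,B\in\F^{m\times m}$ has $m$ distinct eigenvalues. Then equality holds in \eqref{Intro-nuc} if and only if $(A,B)$ is unitarily similar to a model pair with equal angles.
\end{Prop}
\begin{proof}
Sufficiency follows from \eqref{ModelEq}. If equality holds, then $|\sum_l(x_l+y_l\ii)|=r$. All coefficients in \eqref{xy} are now positive, so all $\varphi_{pql}$ equal one angle $\varphi$. Hence
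\[
\sum_{i\le p}\sum_{j\le q}|{\bf u}_i^*{\bf v}_j|^2=\re\tr(P_pQ_q)=c_{pq}+\tfrac12n_{pq}\cos\varphi\qquad(1\le p,q\le m).
\]
These sums determine all $|{\bf u}_i^*{\bf v}_j|$. By \eqref{ModelEq}, applied to lists of ones and zeros, the model pair with common angle $\varphi$ has the same sums. Thus ${\bf u}_i^*{\bf v}_j=0$ unless $j\in\{i,i'\}$, and $|{\bf u}_l^*{\bf v}_l|=\cos(\varphi/2)$ for $l\le h$. So ${\bf u}_l,{\bf u}_{l'}$ and ${\bf v}_l,{\bf v}_{l'}$ span the same plane. Lemma \ref{TwoProj}, applied in this plane to ${\bf u}_l{\bf u}_l^*$ and ${\bf v}_l{\bf v}_l^*$, gives the required basis.
\end{proof}

\section{von Neumann type inequality and the range of the trace}\label{VN}
We first carry Theorem \ref{Major} over to dual quaternion matrices. The case $\gamma=1$, $Z=O$ of part (a) below is \cite[Theorem 4.6]{LHQF22}.

\begin{Thm}\label{VNThm}
Let $A,B\in\DQ^{m\times m}$ be Hermitian.
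\begin{itemize}
\item[{\rm(a)}] Let $\gamma\in\DR$, let $Z\in\DQ^{m\times m}$ be skew-Hermitian, and put $\zeta_l=\frac12(\sigma_{2l-1}(Z)+\sigma_{2l}(Z))$. Then
\[
\re\tr\bigl((\gamma I+Z)AB\bigr)\le\gamma c+\sum_{l=1}^h\rho_l\,|\gamma+\zeta_l\ii| .
\]
For any prescribed $\gamma$, $\lambda(A)$, $\lambda(B)$ and $\sigma(Z)$, equality is attained.
\item[{\rm(b)}] With $\tau=\re\tr(AB)$ and $\kappa=\|[A,B]\|_*$, we have
\begin{equation}\label{BallIneq}
|\tr(AB)-c|\le\bigl|\tau-c+\tfrac12\kappa\ii\bigr|\le r .
\end{equation}
\end{itemize}
\end{Thm}
\begin{proof}
By Lemma \ref{Transfer}, it suffices to prove the inequalities for quaternion matrices and real $\gamma$. Take $x_l,y_l$ from Theorem \ref{Major}. The von Neumann inequality and weak majorization give
\[
\re\tr(ZAB)=\tfrac12\re\tr(Z[A,B])\le\tfrac12\sum_i\sigma_i(Z)\sigma_i([A,B])\le\sum_l\zeta_ly_l .
\]
Since $\gamma x_l+\zeta_ly_l\le\rho_l|\gamma+\zeta_l\ii|$, the inequality in (a) follows. In (b), the first inequality follows from $\im\tr(AB)=\frac12\tr([A,B])$ and \eqref{trnuc}, and the second from \eqref{nuc}.

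For equality in (a), choose dual angles with $\gamma+\zeta_l\ii=|\gamma+\zeta_l\ii|e^{\ii\varphi_l}$. If the left side is infinitesimal, a real angle will do. Let $(A,B)$ be the model pair with these angles. Given the prescribed singular values $\sigma_i$, let $Z$ be the direct sum of the blocks $-\zeta_lJ+\frac12(\sigma_{2l-1}-\sigma_{2l})\ii I_2$, followed by $\sigma_m\ii$ if $m$ is odd. Then $Z$ is skew-Hermitian with singular values $\sigma_i$. By \eqref{ModelEq}, the left side in (a) equals $\gamma c+\sum_l\rho_l(\gamma\cos\varphi_l+\zeta_l\sin\varphi_l)$, which is the right side.
\end{proof}

For the converse direction, we use a unitary similarity which moves part of the skew-symmetric part of a real matrix into its trace. For $X=(x_{ij})\in\DR^{m\times m}$, put
\[
\omega(X)=\sum_{l=1}^h(x_{2l-1,2l}-x_{2l,2l-1}),\qquad\Lambda(X)=\tr(X)+\omega(X)\ii .
\]
By \eqref{ModelEq}, for any lists $\alpha,\beta\in\DR^m$ and any dual angle $\varphi$,
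\begin{equation}\label{Circle}
\Lambda(D_\alpha R_\varphi D_\beta R_\varphi^\top)=c+re^{\ii\varphi}.
\end{equation}

\begin{Lem}\label{Realize}
For every dual angle $\psi$ and every unit $p\in\DQ$, there is a unitary $V\in\DQ^{m\times m}$ such that
\[
\tr(VXV^*)=p\bigl(\tr(X)+\omega(X)\cos\psi\,\ii\bigr)\bar p\qquad\text{for all }X\in\DR^{m\times m}.
\]
If $\psi\in\R$ and $p\in\Q$, then $V$ may be taken in $\Q^{m\times m}$.
\end{Lem}
\begin{proof}
Put $p_1=\cos(\psi/2)+\kk\sin(\psi/2)$ and $p_2=\bar p_1\jj$. Then $p_1\ii\bar p_1=\ii\cos\psi+\jj\sin\psi$ and $p_2\ii\bar p_2=-\ii\cos\psi+\jj\sin\psi$. The matrix
\[
V_0=\frac1{\sqrt2}\begin{bmatrix}p_1&0\\0&p_2\end{bmatrix}\begin{bmatrix}1&-\ii\\1&\ii\end{bmatrix}
\]
is unitary. The entries of $X\in\DR^{2\times2}$ are central, so
\[
\tr(V_0XV_0^*)=x_{11}+x_{22}+\tfrac12(x_{12}-x_{21})(p_1\ii\bar p_1-p_2\ii\bar p_2)=\tr(X)+(x_{12}-x_{21})\cos\psi\,\ii .
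\]
Let $V$ be $p$ times the direct sum of $h$ copies of $V_0$ and, if $m$ is odd, the block $1$.
\end{proof}

\begin{Thm}\label{Ball}
Let $m\ge2$, and let $\alpha,\beta\in\R^m$ be nonincreasing. As $A,B\in\Q^{m\times m}$ run through the Hermitian matrices with eigenvalues $\alpha,\beta$, the values of $\tr(AB)$ form exactly the ball $\{z\in\Q:|z-c|\le r\}$.
\end{Thm}
\begin{proof}
One inclusion is \eqref{BallIneq}. By Lemma \ref{Normal}, each point of the ball has the form $p(c+r\cos\varphi+r\sin\varphi\cos\psi\,\ii)\bar p$ with real $\varphi,\psi$. By \eqref{Circle}, it is attained by the model pair with common angle $\varphi$, conjugated by the matrix $V$ of Lemma \ref{Realize}.
\end{proof}

Over the dual quaternions there is a second constraint. The map $X^\dagger=X_\st-X_\inn\epsilon$ respects sums, products and conjugate transposes, but it does not respect the order. For a nonincreasing $\alpha\in\DR^m$, let $\tilde\alpha$ be obtained by reversing each maximal run of entries with equal standard parts. Then $\lambda(A)=\alpha$ implies $\lambda(A^\dagger)=\tilde\alpha^\dagger$. Let $\tilde c,\tilde r$ be given by \eqref{LM} and \eqref{crrho} for the lists $\tilde\alpha,\tilde\beta$. They have the same standard parts as $c,r$.

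\begin{Thm}\label{DualRange}
Let $m\ge2$, and let $\alpha,\beta\in\DR^m$ be nonincreasing. A dual quaternion $z$ equals $\tr(AB)$ for some Hermitian $A,B\in\DQ^{m\times m}$ with eigenvalues $\alpha,\beta$ if and only if
\begin{equation}\label{TwoBalls}
|z-c|\le r\qquad\text{and}\qquad|z^\dagger-\tilde c^\dagger|\le\tilde r^\dagger .
\end{equation}
\end{Thm}
\begin{proof}
Necessity follows by applying \eqref{BallIneq} to $(A,B)$ and to $(A^\dagger,B^\dagger)$. Conversely, let $z$ satisfy \eqref{TwoBalls}. Both these conditions and the set of attained values are invariant under $z\mapsto pz\bar p$ for unit $p$. By Lemma \ref{Normal}, we may therefore assume $z\in\DR+\DR\ii$. We distinguish three cases.

\emph{Case 1: $r_\st=0$.} Then $(\rho_1)_\st=0$, so one of $\alpha_\st,\beta_\st$ is constant. Interchanging $A$ and $B$ conjugates $\tr(AB)$, and \eqref{TwoBalls} is invariant under conjugation. So we may assume that all entries of $\alpha_\st$ equal $a$. Then $A=aI+A_\inn\epsilon$, and
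\[
\tr(AB)=a\sum_i\beta_i+\tr(A_\inn B_\st)\epsilon .
\]
Here $A_\inn,B_\st$ can be any quaternion Hermitian matrices with eigenvalues $\alpha_\inn,\beta_\st$. Let $c_0,r_0$ be the numbers \eqref{crrho} for these two lists. We have $c=a\sum_i\beta_i+c_0\epsilon$ and $r=r_0\epsilon$. The first condition in \eqref{TwoBalls} says that $z=c+v\epsilon$ with $v\in\Q$ and $|v|\le r_0$. By Theorem \ref{Ball}, $z$ is attained.

\emph{Case 2: $|z_\st-c_\st|<r_\st$.} Write $(z-c)r^{-1}=x+y\ii$, so that $x_\st^2+y_\st^2<1$. Choose a dual angle $\varphi$ with $\cos\varphi=x$ and $0<\varphi_\st<\pi$. Since $|y_\st|<\sin\varphi_\st$, there is a dual angle $\psi$ with $y=\sin\varphi\cos\psi$. By \eqref{Circle} and Lemma \ref{Realize}, $z$ is attained.

\emph{Case 3: $|z_\st-c_\st|=r_\st>0$.} Write $z_\st=c_\st+r_\st e^{\ii\varphi}$ with $\varphi$ real. By \eqref{Fnorm}, the conditions \eqref{TwoBalls} become
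\begin{equation}\label{Interval}
\tilde c_\inn\cos\varphi+\tilde r_\inn\le\re(e^{-\ii\varphi}z_\inn)\le c_\inn\cos\varphi+r_\inn .
\end{equation}
Two entries of $D_\alpha$ with equal standard parts are interchanged by a rotation through $\pi/2$ in their coordinate plane, and all rotations in that plane commute with $(D_\alpha)_\st$. Composing such rotations, we obtain a continuous path $A_s$, $0\le s\le1$, from $D_\alpha$ to $D_{\tilde\alpha}$. It consists of symmetric matrices in $\DR^{m\times m}$ with eigenvalues $\alpha$ and with constant standard part. Choose a path $B_s$ from $D_\beta$ to $D_{\tilde\beta}$ in the same way. For $\chi\in\R$, put
\[
f(s,\chi)=\Lambda\bigl(A_sR_{\varphi+\chi\epsilon}B_sR_{\varphi+\chi\epsilon}^\top\bigr).
\]
By Lemma \ref{Realize} with $\psi=0$ and $p=1$, every $f(s,\chi)$ is an attained value. Its standard part is $z_\st$.

By \eqref{Circle}, $f(0,0)=c+re^{\ii\varphi}$ and $f(1,0)=\tilde c+\tilde re^{\ii\varphi}$. By \eqref{Interval} and the intermediate value theorem, there is an $s$ with
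\[
\re\bigl(e^{-\ii\varphi}f(s,0)_\inn\bigr)=\re(e^{-\ii\varphi}z_\inn).
\]
For this $s$, the difference $z-f(s,0)$ is a real multiple of $\ii e^{\ii\varphi}\epsilon$. Since $\epsilon^2=0$, the difference $f(s,\chi)-f(s,0)$ involves only the standard parts of $A_s$ and $B_s$. Hence
\[
f(s,\chi)-f(s,0)=f(0,\chi)-f(0,0)=\chi r_\st\ii e^{\ii\varphi}\epsilon .
\]
As $r_\st>0$, some $\chi$ gives $f(s,\chi)=z$.
\end{proof}

\begin{ReK}
If neither $\alpha_\st$ nor $\beta_\st$ has a repeated entry, then $\tilde c=c$ and $\tilde r=r$, and the range is
\[
\{z:|z_\st-c_\st|<r_\st\}\cup\{z:|z-c|=r\}.
\]
In particular, $M-\epsilon$ satisfies $|z-c|\le r$ but is not attained. Repeated standard parts can thicken the boundary. For $\alpha=(1+\epsilon,1,0)$ and $\beta=(2,1,0)$, we have $c=\tilde c=2+\epsilon$, $r=1+\epsilon$ and $\tilde r=1$. The range consists of the $z$ with $|z_\st-2|<1$ or $1\le|z-2-\epsilon|\le1+\epsilon$.
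\end{ReK}

\section{Hoffman-Wielandt type inequality}\label{HW}
For Hermitian $A,B\in\DQ^{m\times m}$, let $\lambda^\uparrow(B)$ be the list $\lambda(B)$ reversed, and put
\begin{equation}\label{edD}
\Delta=\|A-B\|_F,\quad d=\|\lambda(A)-\lambda(B)\|_2,\quad D=\|\lambda(A)-\lambda^\uparrow(B)\|_2,\quad\kappa=\|[A,B]\|_* .
\end{equation}
The inequality $d\le\Delta$ is \cite[Theorem 5.5]{LHQF22}. We add a commutator remainder to it. Since the square of an infinitesimal number is zero, the result is stated in a form which keeps its content when $A-B$ is infinitesimal.

\begin{Thm}\label{HWThm}
For Hermitian $A,B\in\DQ^{m\times m}$, we have $d\le\Delta\le D$ and
\begin{equation}\label{HWdual}
|\Delta^2+dD+\kappa\ii|\le\Delta(d+D).
\end{equation}
Equality holds in \eqref{HWdual} for all model pairs with nonincreasing $\alpha,\beta$ and equal angles. For quaternion matrices, \eqref{HWdual} is equivalent to
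\begin{equation}\label{HWord}
\kappa^2\le(\Delta^2-d^2)(D^2-\Delta^2).
\end{equation}
If $A_\st=B_\st$ is not a multiple of $I$, then \eqref{HWdual} is equivalent to
\begin{equation}\label{HWinf}
\|\lambda(A)_\inn-\lambda(B)_\inn\|_2^2+\frac{\|[A_\st,A_\inn-B_\inn]\|_*^2}{\|\lambda(A_\st)-\lambda^\uparrow(A_\st)\|_2^2}\le\|A_\inn-B_\inn\|_F^2 .
\end{equation}
\end{Thm}
\begin{proof}
For quaternion matrices, expanding the squares gives $\Delta^2-d^2=2(M-\tau)$ and $D^2-\Delta^2=2(\tau-L)$, where $\tau=\re\tr(AB)$. Thus $d\le\Delta\le D$, and \eqref{HWord} is \eqref{Intro-nuc}. The identity
\[
\Delta^2(d+D)^2-(\Delta^2+dD)^2=(\Delta^2-d^2)(D^2-\Delta^2)
\]
shows that \eqref{HWord} is equivalent to \eqref{HWdual}. Equality for the stated model pairs follows from \eqref{ModelEq}. Lemma \ref{Transfer} carries $d\le\Delta\le D$ and \eqref{HWdual} over to dual matrices. It also carries over the equality, because a dual model pair with equal angles is represented by real ones.

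If $A_\st=B_\st$ is not a multiple of $I$, then $D$ is appreciable, while $\Delta,d,\kappa$ are infinitesimal. So \eqref{HWdual} reads $|d_\inn D_\st+\kappa_\inn\ii|\le\Delta_\inn D_\st$. Since $[A,B]=[A_\st,B_\inn-A_\inn]\epsilon$, this is \eqref{HWinf}.
\end{proof}

\begin{Cor}\label{Rect}
Let $A,B$ be dual quaternion matrices of the same size, not necessarily square. Then $d\le\Delta\le D$ and \eqref{HWdual} hold with $\Delta=\|A-B\|_F$ and
\[
d=\|\sigma(A)-\sigma(B)\|_2,\quad D=\|\sigma(A)+\sigma(B)\|_2,\quad\kappa=\tfrac12\bigl(\|AB^*-BA^*\|_*+\|A^*B-B^*A\|_*\bigr).
\]
In particular, if $A_\st=B_\st\ne O$, then
\[
\|\sigma(A)_\inn-\sigma(B)_\inn\|_2^2+\frac{\kappa_\inn^2}{4\|A_\st\|_F^2}\le\|A_\inn-B_\inn\|_F^2 .
\]
\end{Cor}
\begin{proof}
Apply Theorem \ref{HWThm} to the Hermitian dilations $\left[\begin{smallmatrix}O&A\\A^*&O\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}O&B\\B^*&O\end{smallmatrix}\right]$. By the singular value decomposition, their eigenvalues are $\pm\sigma_i(A)$ and $\pm\sigma_i(B)$, respectively, together with zeros. Their commutator is $(AB^*-BA^*)\oplus(A^*B-B^*A)$. Hence the quantities \eqref{edD} for the dilations are $\sqrt2\Delta$, $\sqrt2d$, $\sqrt2D$ and $2\kappa$. If $A_\st=B_\st$, then $D_\st=2\|A_\st\|_F$.
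\end{proof}

\begin{ReK}
Whether $d\le\Delta$ holds for singular values when $A_\st=B_\st\ne O$ was asked in \cite[Remark 5.3]{LHQF22}. That inequality already follows by applying \cite[Theorem 5.5]{LHQF22} to the standard dilations above. What Corollary \ref{Rect} adds is the remainder.
\end{ReK}

\section{Products of several positive semidefinite matrices}\label{Several}
For a unit quaternion $q$, let $\theta(q)=\arccos(\re q)\in[0,\pi]$. For $k\ge2$, define the compact convex set
\[
\mathcal K_k=\bigl\{z\in\Q:\ \re(\bar qz)\le\cos^k(\theta(q)/k)\ \text{ for all unit }q\in\Q\bigr\}.
\]
It is invariant under $z\mapsto pz\bar p$ for unit $p\in\Q$.

\begin{Lem}\label{ProjProd}
If $P_1,\ldots,P_k\in\Q^{m\times m}$ are orthogonal projections and $q\in\Q$ is a unit, then
\[
\re\bigl(\bar q\tr(P_1\cdots P_k)\bigr)\le\cos^k(\theta(q)/k)\,\min_j\operatorname{rank}(P_j).
\]
\end{Lem}
\begin{proof}
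Regard $\Q^m$ as a real Euclidean space with inner product $\re({\bf y}^*{\bf x})$. The $P_j$ are orthogonal projections of this space. The isometry $W=\bar qI$ turns every nonzero vector through the angle $\theta=\theta(q)$. Let $P_j$ have the smallest rank, and write $P_j=\sum_l{\bf u}_l{\bf u}_l^*$ with orthonormal ${\bf u}_l$. The left side equals
\[
\re\tr(WP_1\cdots P_k)=\sum_l\re\bigl({\bf u}_l^*P_{j+1}\cdots P_kWP_1\cdots P_{j-1}{\bf u}_l\bigr).
\]
Consider a positive term of this sum, and apply its factors to ${\bf u}_l$ one at a time. Each of the $k-1$ projections turns the current vector through an angle $\theta_i\in[0,\pi/2)$ and multiplies its length by $\cos\theta_i$. The final vector makes an angle $\theta_k\in[0,\pi/2)$ with ${\bf u}_l$. So the term equals $\prod_{i=1}^k\cos\theta_i$.

The successive directions form a closed spherical polygon with sides $\theta,\theta_1,\ldots,\theta_k$. Hence $\sum_i\theta_i\ge\theta$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, the term is at most $\cos^k(\theta/k)$.
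\end{proof}

\begin{Thm}\label{kThm}
Let $k\ge2$, and let $\alpha^{(1)},\ldots,\alpha^{(k)}\in\DR^m$ be nonincreasing and nonnegative. Let $n_j$ be the number of nonzero entries of $\alpha^{(j)}$, and put $S=\sum_{i=1}^m\prod_{j=1}^k\alpha_i^{(j)}$.
\begin{itemize}
\item[{\rm(a)}] For all Hermitian $A_j\in\DQ^{m\times m}$ with $\lambda(A_j)=\alpha^{(j)}$ and every unit $q\in\Q$,
\[
\re\bigl(\bar q\tr(A_1\cdots A_k)\bigr)\le\cos^k(\theta(q)/k)\,S .
\]
\item[{\rm(b)}] Suppose that $\min_jn_j+\max_jn_j\le m$. Then equality in {\rm(a)} is attained for every $q$. If, in addition, the lists are real, the values of $\tr(A_1\cdots A_k)$ over quaternion Hermitian matrices with these eigenvalues form exactly the set $S\mathcal K_k$.
\end{itemize}
\end{Thm}
\begin{proof}
(a) By Lemma \ref{Transfer}, we may assume that the matrices have entries in $\Q$. As in the proof of Theorem \ref{Major}, write $A_j=\sum_pa_p^{(j)}P_p^{(j)}$ with projections of rank $p$. All coefficients are now nonnegative. Expand the product, apply Lemma \ref{ProjProd} to each term, and use
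\[
\sum_{p_1,\ldots,p_k}a_{p_1}^{(1)}\cdots a_{p_k}^{(k)}\min_jp_j=\sum_{i=1}^m\prod_{j=1}^k\sum_{p\ge i}a_p^{(j)}=S .
\]

(b) Let $n=\min_jn_j$. The case $n=0$ is trivial. Otherwise, for $\theta\in[0,\pi]$, let ${\bf v}_j\in\R^2$ be the unit vector with polar angle $(j-1)\theta/k$, and put
\[
A_j=\Bigl(\bigoplus_{l=1}^n\alpha_l^{(j)}{\bf v}_j{\bf v}_j^\top\Bigr)\oplus\diag\bigl(\alpha_{n+1}^{(j)},\ldots,\alpha_{m-n}^{(j)}\bigr).
\]
The last $n$ entries of each list vanish, so $\lambda(A_j)=\alpha^{(j)}$. The final diagonal block vanishes when $n_j=n$. Therefore
\[
\Lambda(A_1\cdots A_k)=S\,\Gamma(\theta),\qquad\Gamma(\theta)=\cos^{k-1}(\theta/k)\,e^{\ii(k-1)\theta/k}.
\]
We have $\re(e^{-\ii\theta}\Gamma(\theta))=\cos^k(\theta/k)$. Writing $q=pe^{\ii\theta}\bar p$ and using Lemma \ref{Realize} with $\psi=0$, we obtain equality in (a).

Now let the lists be real, so that $S>0$. By (a), the range lies in $S\mathcal K_k$; in particular $\Gamma(\theta)\in\mathcal K_k$. Let $z\in\mathcal K_k$. By Lemma \ref{Normal}, we may assume $z=x+y\ii$ with $y\ge0$. The constraints for $q=\pm1$ say that $\re\Gamma(\pi)\le x\le\re\Gamma(0)$. If both are strict, then $x=\re\Gamma(\theta)$ for some $\theta\in(0,\pi)$. The constraint for $q=e^{\ii\theta}$ then gives $y\le\im\Gamma(\theta)$, where $\im$ denotes the coefficient of $\ii$. So $y=\im\Gamma(\theta)\cos\psi$ for a real $\psi$, and $Sz$ is attained by Lemma \ref{Realize}. The convex set $\mathcal K_k$ contains points for which both inequalities are strict, so such points are dense in it. Since the range is compact, it equals $S\mathcal K_k$.
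\end{proof}

\begin{ReK}
The set $\mathcal K_2$ is the ball with diameter $[0,1]$. For $k=3$, the curve $\Gamma$ is an arc of a cardioid, and $q=-1$ gives $\re\tr(A_1A_2A_3)\ge-S/8$. For complex density matrices, traces of products are called Bargmann invariants. Their range was determined in \cite{PGNG25}, following \cite{LT25,ZXL25}, and its leftmost point is $-\cos^k(\pi/k)$. Theorem \ref{kThm} gives the quaternion region and replaces the normalization by traces with the factor $S$, which is at most $\prod_j\tr(A_j)$.
\end{ReK}

\begin{ReK}\label{Horn}
Without the rank condition, the case $k=3$ already contains Horn's problem. Let $A_j=I+tX_j$, where the quaternion Hermitian matrices $X_j$ have prescribed eigenvalues. Uniformly in the $X_j$,
\[
\re\tr(A_1A_2A_3)=m+t\sum_j\tr(X_j)+\frac{t^2}2\Bigl(\|X_1+X_2+X_3\|_F^2-\sum_j\|X_j\|_F^2\Bigr)+O(t^3).
\]
Thus the smallest real part of the trace, as $t\downarrow0$, decides whether $X_1+X_2+X_3=O$ is possible.
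\end{ReK}

\section{Conclusion}\label{Conclusion}
We determined the range of $\tr(AB)$ for quaternion and dual quaternion Hermitian matrices of order at least two with prescribed eigenvalues. The underlying estimate couples the von Neumann inequality with the singular values of the commutator. It is sharp in every unitarily invariant norm over $\R$, $\mathbb C$ and $\Q$, and it yields a remainder in the Hoffman-Wielandt type inequality for dual quaternion matrices. For three or more positive semidefinite factors, we proved a bound for all eigenvalues, but found the exact range only for quaternion matrices under a rank condition. The exact dual range for several factors, and the range without that condition, are not settled here.

\end{document}
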